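# On Token Identifiability by Exclusion

Claude

*Autonomous unpublished manuscript*

## Abstract

A contextual embedding is called identifiable when a probe maps it closer to its own input token than to the other tokens of the sentence. We show that an embedding can pass this test without depending on its token, and we determine how well it can do. We consider $n$ independent standard Gaussian tokens in $\mathbb R^d$ and the cosine lookup. For $n=58$ and $d=768$, where a rate of 93% has been reported for BERT, token-independent embeddings reach a rate above 99.8%. We then let $d\to\infty$ and optimize over all encoders whose suitably scaled gradient with respect to the token is everywhere at most a fixed $s$. If $n/d\to\alpha\in(0,2)$, the best rate tends to $\Phi(s+\kappa(\alpha))$, where $\Phi$ is the normal distribution function and $\kappa$ is Gardner's margin. Our main result concerns the best probability of identifying the entire sentence. It tends to $1$ when $d\ge(2+\varepsilon)n\log n$, tends to exactly $\Phi(s)$ throughout $n\le d\le(2-\varepsilon)n\log n$, and stays strictly below $\Phi(s)$ when $n\ge(1+\varepsilon)d$. The middle value is attained by using alternating forms to make all positions fail on the same sentences.

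## 1 Introduction

To read an attention weight as a relation between two words, one needs each hidden embedding to stand for the word at its position. Brunner et al. (2020) made this assumption testable through *token identifiability*. A probe maps a hidden embedding back to the input space, and the nearest token of the same sentence is retrieved. In the last layer of BERT, a linear probe retrieves the correct token 93% of the time, against 1.7% for random guessing. Yet their *Hidden Token Attribution* assigns only about a tenth of that embedding to its own token. They left the relation between these two measurements open.

We ask how far the two can be pushed apart: how little can an embedding depend on its token and remain identifiable? Because the lookup compares tokens of one sentence, an embedding can succeed by pointing away from the wrong candidates. We call this *identification by exclusion*. Except where stated otherwise, our results concern independent Gaussian tokens.

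In Section 3 we construct *blind* encoders, whose embedding at each position is a function of the other tokens only. A single unmasked attention layer with a residual connection can be blind and still have a rate tending to one, provided $d\ge(2+\varepsilon)n\log n$. A second construction exceeds 98.7% for $d=768$ at every sentence length in the main experiment of Brunner et al.

In Section 4 we find the exact asymptotic trade-off between the identifiability rate and the gradient of an embedding with respect to its token, for $n/d\to\alpha\in(0,2)$. We also give a modified lookup that exclusion cannot exploit.

In Section 5 we ask for all tokens of a sentence to be identified at once. For one natural blind encoder this event is *support vector proliferation*, whose probability for Gaussian data drops from $1$ to $0$ at $d=2n\log n$ (Ardeshir et al., 2021). We optimize over all encoders. No blind encoder moves this threshold, but the optimal probability drops only to $1/2$, and it stays there until the sentence length reaches $d$. With a fixed gradient budget $s$, the height of this plateau is $\Phi(s)$.

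## 2 Background on Token Identifiability

A sentence is a matrix $X$ with rows $x_1,\dots,x_n\in\mathbb R^d$. We write $u_i=x_i/\|x_i\|$, and $X_{-j}$ for the sentence without its $j$-th token. Unless stated otherwise, the $x_i$ are independent $N(0,I_d)$ vectors. In this model neither the position nor the context predicts a token, so these two shortcuts are unavailable.

A network computes embeddings $e_j$, and a probe $g$ maps them to $\mathbb R^d$. The cosine lookup sees only the direction $f_j=g(e_j)/\|g(e_j)\|$. We therefore call any tuple of measurable maps $f_j:\mathbb R^{n\times d}\to S^{d-1}$ an *encoder*. Token $j$ is *identified* on the event

$$I_j=\{\langle f_j,u_j\rangle>\langle f_j,u_i\rangle\text{ for all }i\ne j\}.$$

Hidden Token Attribution measures the contribution of token $i$ to embedding $j$ by

$$c_{i,j}=\frac{\|\partial e_j/\partial x_i\|}{\sum_k\|\partial e_j/\partial x_k\|}.$$

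The ratio $c_{j,j}$ can be made small by adding a tiny, rapidly oscillating function of another token. We therefore constrain the numerator, measured after the probe and with the output rescaled to length $\sqrt d$. An encoder has *self-gradient at most $s$* if, for every $j$ and $X_{-j}$, the map $x_j\mapsto f_j$ is Lipschitz and

$$\sqrt d\,\|\partial f_j/\partial x_j\|_F\le s\quad\text{almost everywhere.}$$

For comparison, the left side is about $\sqrt d$ on typical inputs when $f_j=u_j$. The encoders with $s=0$ are the blind ones. Taking suprema over encoders with self-gradient at most $s$, we define

$$R(n,d,s)=\sup\frac1n\sum_jP(I_j),\qquad W(n,d,s)=\sup P(I_1\cap\dots\cap I_n).$$

Limits are taken as $d\to\infty$, with $s$ fixed and $n=n(d)\ge3$. Logarithms are natural, $Z$ denotes a standard normal variable, and "w.h.p." means with probability tending to one.

For $z\sim N(0,I_k)$, Gaussian concentration gives $P(|\|z\|-\sqrt k|>t+1)\le2e^{-t^2/2}$. A union bound yields the following fact.

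**(G)** Take polynomially many (in $d$) standard Gaussian vectors, of any dimensions and with any dependence. W.h.p. each has norm within $\log d$ of the square root of its dimension.

## 3 Identification by Exclusion

We begin with two blind encoders. Intuitively, high-dimensional tokens are almost orthogonal. A vector that points away from all the other tokens gives each of them a negative score, while the unseen token scores near zero and wins.

### 3.1 A single attention layer

Set the query weights to zero, so that attention is uniform. Let the value and output matrices of each head multiply that head's block of coordinates by $-n$. With the residual connection, the layer computes

$$e_j=x_j-n\cdot\frac1n\sum_ix_i=-\sum_{i\ne j}x_i.$$

Thus $c_{j,j}=0$, and $c_{i,j}=1/(n-1)$ for $i\neq j$.

**Proposition 1.** *If $d\ge(2+\varepsilon)n\log n$ for a fixed $\varepsilon>0$, the identifiability rate of this layer with the identity probe tends to one.*

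*Proof.* We have $\langle e_j,u_j\rangle\sim N(0,n-1)$. For $i\ne j$ we have $\langle e_j,u_i\rangle=-\|x_i\|+N_i$ with $N_i\sim N(0,n-2)$. Fix $\theta\in(0,1/2)$ with $(1-2\theta)^2(2+\varepsilon)>2$. By (G), w.h.p. all norms are at least $(1-\theta)\sqrt d$. On that event, failure requires either $\langle e_j,u_j\rangle\le-\theta\sqrt d$ or some $N_i\ge(1-2\theta)\sqrt d$. This has probability at most

$$e^{-\theta^2d/(2n)}+ne^{-(1-2\theta)^2d/(2n)}.$$

Both terms vanish, since $d/n\to\infty$ and $\log n\le d/((2+\varepsilon)n)$. ∎

### 3.2 A bound at the dimensions of BERT

The noise terms $N_i$ can be removed. Let $p_j$ be the point closest to the origin in the affine hull of $\{u_i:i\ne j\}$, and set $f_j=-p_j/\|p_j\|$. Every wrong candidate now has the same score, $-\|p_j\|$.

**Proposition 2.** *For $3\le n\le d+1$, this blind encoder satisfies*

$$P(I_j^c)\le\tfrac12\,(1-1/n)^{(d-n+2)/2}.$$

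The calculation is in Appendix A. Brunner et al. use $d=768$ and sentences of 26 to 92 tokens, with a reported mean of 58. For Gaussian tokens, Proposition 2 gives a rate above 98.7% throughout this range. At $n=58$ the rate exceeds 99.8%, and all 58 tokens are identified together with probability above 94%.

## 4 The Optimal Identifiability Rate

We now allow the embedding to depend on its token. For $\alpha>0$, let $\kappa(\alpha)$ be the solution of

$$\alpha\,E(\kappa+Z)_+^2=1.$$

It is positive exactly when $\alpha<2$.

**Theorem 3.** *Fix $s\ge0$. If $n/d\to\alpha\in(0,2)$, then*

$$R(n,d,s)\to\Phi(s+\kappa(\alpha)).$$

*If $n/d\to\alpha\in[2,\infty)$, the same expression is an upper bound on $\limsup R$.*

The best blind rate is about 85% at $n=d/2$ and 68% at $n=d$. The two terms in the formula have separate roles: exclusion lowers the wrong scores by $\kappa$, and the self-gradient raises the correct score by $s$.

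### 4.1 The effect of a self-gradient

**Lemma 4.** *Let $f:\mathbb R^d\to S^{d-1}$ be Lipschitz with $\|\nabla f\|_F\le s/\sqrt d$ almost everywhere, and let $z\sim N(0,I_d)$. Then*

$$\langle f(z),z\rangle=Z+D+N,\qquad Z\sim N(0,1),\quad|D|\le s,\quad EN^2\le3s^2/d.$$

*Proof.* Let $m=Ef(z)$, and choose a unit vector $b$ with $\langle b,m\rangle=\|m\|$. The Gaussian Poincaré inequality gives $1-\|m\|^2=E\|f-m\|^2\le s^2/d$. Hence $h=f-b$ satisfies $E\|h\|^2=2(1-\|m\|)\le2s^2/d$.

Put $Z=\langle b,z\rangle$, $D=\operatorname{div}h$ and $N=\langle h,z\rangle-\operatorname{div}h$. Then $|D|\le\sqrt d\|\nabla h\|_F\le s$. The second-order Stein identity for Lipschitz maps (Bellec & Zhang, 2021) states that

$$EN^2=E\|h\|^2+E\operatorname{tr}[(\nabla h)^2].$$

Since $\operatorname{tr}[(\nabla h)^2]\le\|\nabla h\|_F^2$, this is at most $3s^2/d$. ∎

For use in Section 5, the next lemma allows the mean of one token to depend on the others.

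**Lemma 5.** *Let $n=O(d)$ and let $X_{-j}$ be standard Gaussian. Let $x_j=\mu+z$, where $z\sim N(0,I_d)$ is independent of $X_{-j}$, and $\mu$ is a function of $X_{-j}$ with $\|\mu\|\le\log d$ w.h.p. Put*

$$r(\mu)=\min_{\|v\|=1}\max_{i\ne j}\langle v,x_i-\mu\rangle.$$

*Uniformly over encoders with self-gradient at most $s$, the probability of $I_j$ is at most $E\Phi(s-r(\mu))+o(1)$.*

*Proof.* Apply Lemma 4 conditionally on $X_{-j}$. It shows that $|\langle f_j,z\rangle|\le\log d$ w.h.p., and therefore $|\langle f_j,x_j\rangle|\le2\log d$. By (G), w.h.p. all token norms are within $2\log d$ of $\sqrt d$. On these events, $I_j$ implies, for all $i\neq j$,

$$\langle f_j,x_i\rangle<\frac{\|x_i\|}{\|x_j\|}\langle f_j,x_j\rangle\le\langle f_j,x_j\rangle+\delta,\qquad\delta=O\!\left(\frac{\log^2d}{\sqrt d}\right).$$

Subtracting $\langle f_j,\mu\rangle$ and maximizing over $i$ gives $\langle f_j,z\rangle>r(\mu)-\delta$. By Lemma 4 and Chebyshev's inequality, this has conditional probability at most

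$$\Phi\big(s-r(\mu)+\delta+d^{-1/4}\big)+3s^2/\sqrt d.$$

Take expectations and use that $\Phi$ is Lipschitz. ∎

Conversely, the full gain $s$ can be added to any blind encoder.

**Lemma 6.** *Let $n=O(d)$ and let $(v_j)$ be a blind encoder. There is an encoder $f_j=F_j/\|F_j\|$ with self-gradient at most $s$ such that w.h.p., uniformly in $i$ and $j$,*

$$\sqrt d\,\langle F_j,u_i\rangle=\sqrt d\,\langle v_j,u_i\rangle+s\,\mathbf 1_{i=j}+o(1).$$

*Proof.* Let $\pi$ be the projection onto the ball of radius $2\sqrt d$, which is 1-Lipschitz. Set

$$F_j=v_j+\frac\sigma d\,\pi(x_j),\qquad\sigma=\frac{s}{1+2s/\sqrt d}.$$

Then $\|F_j\|\ge1-2\sigma/\sqrt d=(1+2s/\sqrt d)^{-1}$ and $\|\partial F_j/\partial x_j\|_F\le\sigma/\sqrt d$. Normalization multiplies the norm of the Jacobian by at most $1/\|F_j\|$, which proves the gradient bound.

By (G), w.h.p. $\pi(x_j)=x_j$ for all $j$, and $\langle x_j,u_i\rangle=\sqrt d\,\mathbf 1_{i=j}+O(\log d)$ for all $i,j$. Since $\sigma\to s$, the formula follows. ∎

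### 4.2 Proof of Theorem 3

Let $M=\max_{\|w\|=1}\min_{i\ne j}\langle w,x_i\rangle$. We use the formula of Gardner (1988), proved by Shcherbina & Tirozzi (2003) and Stojnic (2013): if $n/d\to\alpha\in(0,2)$, then $M\to\kappa(\alpha)$ in probability. Stojnic also proves $M\le\kappa(\alpha)+o_P(1)$ for every $\alpha>0$.

Since $r(0)=-M$, Lemma 5 gives the upper bounds.

For $\alpha<2$, let $v_j=-w$, where $w$ attains $M$. This vector is unique when $M>0$; otherwise we use a fixed unit vector. The encoder is blind, and by (G),

$$\max_{i\ne j}\sqrt d\,\langle v_j,u_i\rangle\le-\kappa(\alpha)+o_P(1).\tag{1}$$

The score $\sqrt d\langle v_j,u_j\rangle$ converges in law to $Z$. By Lemma 6, the rate $P(Z+s>-\kappa(\alpha))-o(1)$ is attainable. ∎

Appendix B shows that a deep stack of identical softmax attention layers with a diagonal mask also achieves (1), and hence the blind optimum.

### 4.3 A lookup that prevents exclusion

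Exclusion works because the encoder has seen the wrong candidates. As a complementary test, we propose comparing $x_j$ with $n-1$ fresh tokens, drawn independently of the sentence. For Gaussian tokens and fixed $n$ and $s$, the optimal rate in this test tends to

$$P\big(Z+s>\max(Z_1,\dots,Z_{n-1})\big),$$

where all the variables are independent standard normals.

Indeed, by rotation invariance, the scores of the fresh tokens are independent of $X$. After multiplication by $\sqrt d$ they converge to the $Z_i$. The correct score is at most $Z+s+o_P(1)$ by Lemma 4, and the construction of Lemma 6 with constant $v_j$ attains this. For blind encoders the rate is $1/n$, so random guessing becomes the appropriate baseline.

## 5 Sentence Identifiability

Interpreting a complete attention map calls for every token of the sentence to be identified. The positions may then coordinate their errors, and it is no longer enough to optimize each one separately.

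**Theorem 7.** *Fix $s\ge0$ and $\varepsilon\in(0,1)$.*

*(a) If $d\ge(2+\varepsilon)n\log n$, then $W(n,d,s)\to1$.*

*(b) If $n\le d\le(2-\varepsilon)n\log n$, then $W(n,d,s)\to\Phi(s)$.*

*(c) If $n\ge(1+\varepsilon)d$, then $\limsup W(n,d,s)\le\Phi(s-c_\varepsilon)$, where $c_\varepsilon>0$ depends only on $\varepsilon$.*

In the middle range, the least self-gradient that gives limiting success probability $p\in[1/2,1)$ is therefore $\Phi^{-1}(p)$, whatever the ratio $n/d$.

Part (a) follows from Proposition 2 and a union bound, which give failure probability at most $ne^{-d/(2n)}\to0$. We first construct the encoders for (b) and then prove the upper bounds.

### 5.1 A determinant makes the errors coincide

The idea is clearest for $s=0$, where it needs neither Gaussianity nor independence.

**Proposition 8.** *Let $n\le d+1$. Consider any distribution of sentences for which $u_1,\dots,u_n$ are almost surely affinely independent. Some blind encoder identifies the entire sentence with probability at least $1/2$.*

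*Proof.* For a linear map $B:\mathbb R^d\to\mathbb R^{n-1}$, put

$$\Delta=\det\begin{pmatrix}1&\cdots&1\\Bu_1&\cdots&Bu_n\end{pmatrix}.$$

For each affinely independent sentence, $\Delta\ne0$ for almost every $B$. By Fubini's theorem we can fix $B$ so that $\Delta\ne0$ almost surely.

Expanding along column $j$ gives $\Delta=\langle p_j,u_j\rangle+b_j$, where $p_j$ and $b_j$ depend only on $X_{-j}$. Replacing $u_j$ by another $u_i$ makes the determinant vanish. Hence

$$\langle p_j,u_j\rangle-\langle p_j,u_i\rangle=\Delta\qquad\text{for all }i\ne j.$$

The directions of the $p_j$ identify every token when $\Delta>0$. Their negatives do so when $\Delta<0$. One of these two events has probability at least $1/2$. ∎

### 5.2 Random alternating forms

The determinant gives all positions a margin of the same sign. To gain from a self-gradient, we need the normalized margins to have the same size as well.

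**Lemma 9.** *For $n\le d$, there is a random blind encoder $(v_j)$, chosen independently of $X$, and a single variable $Z\sim N(0,1)$, such that*

$$\max_{i,j}\big|\langle v_j,x_i\rangle-Z\,\mathbf 1_{i=j}\big|\to0\quad\text{in probability.}$$

*Proof.* Let $K=\lceil d^{1/3}\rceil$. Extend each token to $\tilde x_i=(x_i,a_i)\in\mathbb R^{d+K}$ with independent $a_i\sim N(0,I_K)$. For an $n\times(d+K)$ matrix $A$, define

$$\omega(A)=\sum_{|T|=n}\xi_T\det A_T,$$

where $T$ runs over sets of columns and the $\xi_T$ are independent standard normals. The randomness of the encoder is $(a,\xi)$. By the Cauchy–Binet formula, $\omega(A)\sim N(0,\det AA^\top)$ for each fixed $A$.

Define $p_j\in\mathbb R^{d+K}$ by

$$\langle p_j,w\rangle=\omega(\tilde x_1,\dots,\tilde x_{j-1},w,\tilde x_{j+1},\dots,\tilde x_n).$$

This vector does not depend on $x_j$, and it is orthogonal to $\tilde x_i$ for every $i\ne j$.

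Let $V$ be the volume of the parallelotope spanned by all the $\tilde x_i$, and let $V_j$ be the volume with $\tilde x_j$ omitted. Let $\Pi_j$ project onto the orthogonal complement of $\{\tilde x_i:i\ne j\}$. Its rank is $k=d+K-n+1>K$, and $V=V_j\|\Pi_j\tilde x_j\|$.

Given the extended tokens, $p_j$ is a centred Gaussian vector, and $\langle p_j,w\rangle$ has variance $V_j^2\|\Pi_jw\|^2$. So $p_j/V_j$ is standard Gaussian in the range of $\Pi_j$. Also, $Z=\omega(\tilde x_1,\dots,\tilde x_n)/V$ is standard normal. For $q_j=p_j/\|p_j\|$ we obtain

$$\langle q_j,\tilde x_j\rangle=Z\cdot\frac{\|\Pi_j\tilde x_j\|}{\|p_j/V_j\|}.$$

The numerator and the denominator are each distributed as the norm of a standard Gaussian vector in dimension $k>d^{1/3}$. By (G), w.h.p. their ratio is $1+o(1)$ for all $j$ simultaneously.

It remains to remove the added coordinates. Write $q_j=(q_j',q_j'')$ with $q''_j\in\mathbb R^K$. The vector $q_j$ is a uniform direction in a uniformly random subspace, so it is uniform on the sphere. By (G), w.h.p. $\|q_j''\|\le2\sqrt{K/d}$ and $\|a_i\|\le2\sqrt K$ for all $i,j$. Then $|\langle q_j'',a_i\rangle|\le4K/\sqrt d\to0$ and $\|q_j'\|\to1$ uniformly. Take $v_j=q_j'/\|q_j'\|$, and use a fixed unit vector wherever this is undefined. ∎

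By (G), Lemma 9 also holds with $\sqrt d\,u_i$ in place of $x_i$. After we apply Lemma 6, every correct score is $Z+s+o_P(1)$ and every wrong score is $o_P(1)$, uniformly over positions. The sentence is identified with probability $\Phi(s)-o(1)$. Some fixed value of $(a,\xi)$ does at least as well as the average, which proves the lower bound in (b).

### 5.3 Upper bound for all encoders

Intuitively, a token drawn symmetrically around the centroid of the others cannot be found by exclusion. In any direction chosen without seeing it, it falls below their average half of the time. We show that moving one randomly chosen token in this way hardly changes the distribution of the sentence.

Let $\mu_j=\frac1{n-1}\sum_{i\ne j}x_i$. Let $Q_j$ be the law under which $X_{-j}$ is standard Gaussian and, conditionally on it, $x_j\sim N(\mu_j,I_d)$. Put $Q=\frac1n\sum_jQ_j$, and let $P$ be the original law.

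**Lemma 10.** *If $n=O(d)$ and $d\le(2-\varepsilon)n\log n$, then the total variation distance between $P$ and $Q$ tends to zero.*

*Proof.* We work under $P$. Put $\bar x=\frac1n\sum_ix_i$, $y_j=x_j-\bar x$ and $t=\|\bar x\|$. The family $(y_j)$ is independent of $\bar x$. Since $x_j-\mu_j=\frac n{n-1}y_j$, the likelihood ratio $L_j=dQ_j/dP$ satisfies

$$\log L_j=\frac{\|x_j\|^2-\|x_j-\mu_j\|^2}2=\frac{t^2}2+\langle\bar x,y_j\rangle-\frac{2n-1}{2(n-1)^2}\|y_j\|^2.$$

The assumptions give $n=\Omega(d/\log d)$, so $d/n^2\to0$ and $\sqrt d\log d/n\to0$. We have $\bar x\sim N(0,I_d/n)$ and $y_j\sim N(0,(1-1/n)I_d)$. By (G), w.h.p. and uniformly in $j$,

$$t^2=\frac dn+o(1),\qquad\frac{2n-1}{2(n-1)^2}\|y_j\|^2=\frac dn+o(1).$$

Thus w.h.p. $t^2\le(2-\varepsilon/2)\log n$ and $\log L_j=\langle\bar x,y_j\rangle-t^2/2+o(1)$ for all $j$.

Given $\bar x$, the vector $(\langle\bar x,y_j\rangle)_j$ has the law of $(t(z_j-\bar z))_j$, where the $z_j$ are independent standard normals with average $\bar z$. In this representation $t\bar z\to0$ in probability, so

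$$L:=\frac{dQ}{dP}=(1+o_P(1))\,\frac1n\sum_je^{tz_j-t^2/2}.$$

Fix $C>0$ and condition on a value of $t$ with $t^2\le(2-\varepsilon/2)\log n$. The variables $e^{tz_j-t^2/2}\mathbf 1\{z_j\le t+C\}$ are independent and have mean $\Phi(C)$. They lie between $0$ and $e^{t^2/2+Ct}\le n^{1-\varepsilon/4+o(1)}$. The variance of their average is therefore at most $n^{-\varepsilon/4+o(1)}$.

It follows that $L\ge\Phi(C)-o_P(1)$ for every $C$. Hence the total variation distance, which equals $E(1-L)_+$, tends to zero. ∎

Under the assumptions of Lemma 10, $\|\mu_j\|^2=O(\log d)$ w.h.p., so Lemma 5 applies to $Q_j$. Every encoder with self-gradient at most $s$ therefore satisfies

$$P\Big(\bigcap_iI_i\Big)\le Q\Big(\bigcap_iI_i\Big)+o(1)\le\frac1n\sum_jQ_j(I_j)+o(1)\le E\Phi\big(s-r(\mu_n)\big)+o(1).\tag{2}$$

For each $v$, the numbers $\langle v,x_i-\mu_n\rangle$ with $i<n$ sum to zero. Thus $r(\mu_n)\ge0$, and (2) completes the proof of (b).

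### 5.4 Sentences longer than the embedding dimension

The quantity $W$ is nonincreasing in $n$. To see this, freeze the last token at a value where the conditional success probability is at least its average, and discard the last output.

For (c) we may therefore take $n=\lceil(1+\varepsilon)d\rceil$. The centroid then lies well inside the convex hull of the other tokens: Appendix C shows that $r(\mu_n)\ge c_\varepsilon>0$ w.h.p. Substituting this into (2) finishes the proof of Theorem 7. ∎

## 6 Related Work

Brunner et al. (2020) introduced both measurements studied here. Abnar & Zuidema (2020) and Kobayashi et al. (2021) proposed other ways to quantify token mixing, and Bhardwaj et al. (2021) revisited the separate question of whether attention weights are identifiable. Hewitt & Liang (2019) showed that probe accuracy needs controls, because the probe may learn the task itself. Exclusion is a different effect, since it occurs even with the identity probe. We know of no earlier optimal trade-off between the within-sentence lookup and dependence on the token.

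The blind case of Theorem 3 is a short consequence of Gardner's formula. It is closely related to the fraction of support vectors, which Buhot & Gordon (2001) studied with methods from statistical physics. The dependence on $s$ is our addition. For $\alpha>2$ the margin is negative, and Montanari et al. (2021) give bounds that improve on Gardner's expression.

The success condition of Section 3.2 is, for normalized tokens, the leave-one-out criterion of Hsu et al. (2021) for every sample to be a support vector. Ardeshir et al. (2021) located its Gaussian threshold at $d=2n\log n$, and Theorem 7(a) is a version of their positive result. Their negative result concerns that particular rule. Theorem 7(b) bounds every measurable blind rule, and shows that the optimal limit below the threshold is $1/2$ as long as $n\le d$.

Blind encoding resembles hat-guessing games, in which each player sees every hat but their own. The idea of making errors coincide comes from these games (Ebert, 1998; Buhler et al., 2021). The truncation in Lemma 10 is standard in sparse signal detection (Ingster & Suslina, 2003); here the planted mean depends on the other observations. The attention stack of Appendix B follows the query stream of XLNet (Yang et al., 2019) and the architecture of Shin et al. (2020). Its analysis is the usual margin argument for normalized gradient descent (Nacson et al., 2019). Appendix C is a standard net argument for embeddings of the type found by Kashin (1977).

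## 7 Conclusion

We showed that a high token identifiability rate does not by itself imply that an embedding depends on its token. For Gaussian tokens and a fixed self-gradient budget, we determined the optimal limiting rate for $n/d\to\alpha\in(0,2)$. For entire sentences we found a plateau of height $\Phi(s)$ and located both of its ends to first order.

These results concern what the test can certify. They do not show that BERT uses exclusion, which could be examined by repeating the measurement with the lookup of Section 4.3.

Two mathematical questions remain. For $n\ge(1+\varepsilon)d$ we have only an upper bound on $W$, and we do not know whether $W$ tends to zero. Also, the encoders that attain the plateau use the order of the positions, and we have not realized them as Transformers. It is open whether a permutation-equivariant encoder can reach the same value.

## Appendix A: Proof of Proposition 2

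Put $h=\|p_j\|$ and $c=(d-1)/2$. Given $X_{-j}$, failure is the event that a fixed coordinate of a uniform unit vector is at least $h$. This coordinate has density proportional to $(1-t^2)^{c-1}$. Substitute $t^2=h^2+(1-h^2)w^2$. Since $t\ge w$,

$$\int_h^1(1-t^2)^{c-1}dt\le(1-h^2)^c\int_0^1(1-w^2)^{c-1}dw.$$

Hence $P(I_j^c)\le\frac12E(1-h^2)^c$.

For $1\le r<d$, the squared distance from the origin to the affine hull of $r+1$ independent uniform points of $S^{d-1}$ has law $\mathrm{Beta}(\frac{d-r}2,\frac{r(d-1)}2)$ (Grote et al., 2019, Theorem 2.7(d)). So $h^2\sim\mathrm{Beta}(a,b)$ with $a=(d-n+2)/2\le c$ and $b=(n-2)c$. Using $(\log\Gamma)''(y)\ge1/y$, we get

$$\log E(1-h^2)^c=\log\frac{\Gamma(b+c)\Gamma(a+b)}{\Gamma(b)\Gamma(a+b+c)}\le-\int_0^a\!\!\int_0^c\frac{dw\,dt}{b+t+w}\le-a\log\Big(1+\frac c{a+b}\Big).$$

Since $a+b\le(n-1)c$, the expectation is at most $(1-1/n)^a$. ∎

## Appendix B: Attention Attains the Blind Rate

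Let $n/d\to\alpha\in(0,2)$. Use the normalized input tokens as keys and values in every layer, and mask the diagonal. Starting from $e_j^0=0$, set

$$e_j^{l+1}=e_j^l-\eta\,g_l,\qquad g_l=\sum_{i\ne j}\frac{\exp\langle e_j^l,u_i\rangle}{\sum_{k\ne j}\exp\langle e_j^l,u_k\rangle}\,u_i.$$

Every layer is blind. We show that $v_j=e_j^L/\|e_j^L\|$ satisfies (1) for $\eta=1/\log d$ and $L=\lceil d\log^3d\rceil$.

Let $w$ attain $M$, and put $\gamma=\min_{i\ne j}\langle w,u_i\rangle$. Then $\sqrt d\,\gamma\ge\kappa(\alpha)-o_P(1)$, so $\gamma>0$ w.h.p. Each $g_l$ is a convex combination of the $u_i$, so $\|g_l\|\ge\gamma$. The path length $\Lambda=\eta\sum_{l<L}\|g_l\|$ is therefore at least $\eta\gamma L$. It is also at least $\|e_j^L\|$.

The iteration is gradient descent on $\psi(e)=\log\sum_{i\ne j}\exp\langle e,u_i\rangle$. The Hessian of $\psi$ is a covariance matrix of unit vectors, so its norm is at most one. Step $l$ thus decreases $\psi$ by at least $\eta(1-\eta/2)\|g_l\|^2$. Consequently,

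$$\max_{i\ne j}\langle e_j^L,u_i\rangle\le\psi(e_j^L)\le\log n-(1-\eta/2)\gamma\Lambda\le-\gamma\Lambda\Big(1-\frac\eta2-\frac{\log n}{\eta\gamma^2L}\Big).$$

The bracket tends to one in probability. Dividing by $\|e_j^L\|\le\Lambda$ gives (1). ∎

## Appendix C: The Centroid Lies Well Inside the Convex Hull

Let $m=n-1$, so that $m/d\to1+\varepsilon$. Let $Y$ be the $m\times d$ matrix with rows $x_i-\mu_n$. The entries of $Yv$ sum to zero, so their maximum is at least $\|Yv\|_1/(2m)$. It suffices to find $\theta=\theta(\varepsilon)\in(0,1)$ such that w.h.p. $\|Yv\|_1>\theta m$ for all unit $v$. We can then take $c_\varepsilon=\theta/2$.

The matrix $Y$ is an orthogonal projection applied to a standard Gaussian matrix, so $\|Y\|_{\rm op}\le3\sqrt m$ w.h.p. Take a $\theta$-net of the sphere with at most $(3/\theta)^d$ points. If some unit vector has $\|Yv\|_1\le\theta m$, then some net point has $\|Yv\|_1\le4\theta m$.

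For a fixed unit $v$, we have $Yv=z-\bar z\mathbf 1$ with $z\sim N(0,I_m)$. The average $\bar z$ is independent of $z-\bar z\mathbf 1$, and $P(|\bar z|\le\theta)\ge1/2$ for large $m$. Bounding the Gaussian density by its maximum and using the volume of the $\ell_1$ ball gives

$$P(\|Yv\|_1\le4\theta m)\le2P(\|z\|_1\le5\theta m)\le2\,\frac{(10\theta m)^m}{(2\pi)^{m/2}\,m!}\le2(11\theta)^m.$$

The union bound over the net is at most $2(33\,\theta^{1-d/m})^m$. Since $1-d/m\to\varepsilon/(1+\varepsilon)$, this tends to zero when $\theta$ is small enough. ∎
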